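\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{xcolor}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\DeclareMathOperator{\hop}{hop}

\begin{document}

\begin{center}
{\huge \bf A Short Proof for Coloring Trees in\\[2mm] Massively Parallel Computation}

\vspace{8mm}
Claude. Autonomous unpublished manuscript

\vspace{8mm}
\begin{minipage}{13.5cm}
\begin{center}\textbf{Abstract}\end{center}
We give a short proof that 3-coloring, maximal independent set and maximal matching can be solved deterministically in $O(\log\log n)$ rounds on $n$-node forests of arbitrary degree, in the Massively Parallel Computation (\mpc) model with $O(n^\delta)$ local memory, for any fixed $\delta\in(0,1)$, and $O(n)$ global memory. This implies the $O(\log^2\log n)$ round theorem of Latypov and Uitto [arXiv'21] and matches its improvement by Grunau, Latypov, Maus, Pai and Uitto [DISC'23]. Both earlier proofs construct a rake-and-compress decomposition. We replace it with one rule: orient each edge towards its heavier side, where a node at distance $d$ weighs $(4/5)^d$. The weights can be approximated well enough in $O(\log\log n)$ rounds. The coloring then follows from the Cole--Vishkin algorithm and two recoloring steps.
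\end{minipage}
\end{center}

\vspace{6mm}
\section{Introduction}

A rooted tree can be 3-colored in $O(\log^* n)$ parallel rounds by a textbook algorithm \cite{CV86,GPS88}. For a tree without a root, the usual approach is to peel it into logarithmically many layers and to color the layers in reverse order. In the Massively Parallel Computation (\mpc) model \cite{KSV10}, one aims to be exponentially faster than this process. Much of the effort in earlier work goes into simulating many peeling steps at once, on machines that see only fragments of the tree. We show that no such simulation is needed. An explicit formula gives an orientation that is so close to a rooting that the textbook algorithm can be used almost unchanged.

\subsection{The \mpc Model}

The input is a graph with $n$ nodes and $m$ edges, whose nodes have distinct IDs of $O(\log n)$ bits. It is spread over machines with $O(n^\delta)$ words of \emph{local memory} each, where a word has $O(\log n)$ bits and $\delta\in(0,1)$ is an arbitrary constant. This is the \emph{low-space} regime. In one synchronous round, a machine computes on its data and exchanges messages with any other machines, sending and receiving $O(n^\delta)$ words in total. The \emph{global memory} is the memory of all machines together. We allow $O(n)$ words, which for a tree is $O(m)$.

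\subsection{Related Works}

Ghaffari, Grunau and Jin \cite{GGJ20} gave a randomized $O(\log\log n)$ round algorithm for 4-coloring trees. Latypov and Uitto \cite{LU21} obtained three colors deterministically, in $O(\log^2\log n)$ rounds with linear global memory, and deduced the same bounds for maximal independent set and maximal matching. They compute a rake-and-compress decomposition in phases with growing memory budgets, and then color it by a second round of graph exponentiation.

The closest work is that of Grunau, Latypov, Maus, Pai and Uitto \cite{GLM23}, who reduced the runtime to $O(\log\log n)$. There, nodes in small subtrees gather partial neighborhoods by \emph{balanced exponentiation} and simulate a conservative peeling process on them. The resulting partial layerings are merged, and this is repeated until a \emph{strict $H$-decomposition} of the forest is obtained. Another exponentiation turns it into a coloring. Balanced exponentiation was introduced by Balliu, Latypov, Maus, Olivetti and Uitto \cite{BLM23} for connectivity in forests. Ghaffari and Grunau \cite{GG25} use a related pruning technique to color general graphs, with a non-constant number of colors.

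\subsection{Preliminaries and Notations}

We assume that $n$ exceeds a suitable constant. Paths are simple, have a direction, and contain at least one edge. We write $|\pi|$ for the number of edges of a path $\pi$, $\bar\pi$ for its reverse, and $\alpha\beta$ for the concatenation of $\alpha$ and $\beta$. An \emph{arc} is a path $(u,v)$ of length one, so every edge gives two arcs. In a forest, a path is determined by its first and last node. Moreover, if $\alpha$ ends with the arc $(x,y)$ and $\beta$ starts at $y$, then $\alpha\beta$ is a path unless $\beta$ starts with $(y,x)$.

We use only the following two classical results.

\begin{lemma}[Sorting \cite{Goo99,GSZ11}]\label{lem:sort}
Sorting and prefix sums on $O(n)$ items of $O(1)$ words take $O(1)$ deterministic rounds in the low-space \mpc model with $O(n)$ global memory.
\end{lemma}

All our data consists of records of $O(\log n)$ words, with keys of $O(1)$ words; a long record is sorted by attaching its key to each of its words. Lemma~\ref{lem:sort} gives three standard operations in $O(1)$ rounds, provided that their input and output take $O(n)$ words.
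\begin{itemize}
\item \emph{Aggregate}: for every key, find the sum, minimum or maximum of the values with that key.
\item \emph{Lookup}: every record names a key and receives the entry that a table holds under that key.
\item \emph{Copy}: every record is replaced by as many numbered copies of itself as it requests.
\end{itemize}
For the first two, sorting places equal keys on consecutive machines, which combine or spread a value along a tree of fan-out $n^{\delta/2}$. For the third, prefix sums assign each record an interval of memory, over which it is spread in the same way. We never store the whole neighborhood of a node on one machine, so high degrees need no further attention.

\begin{lemma}[Symmetry breaking \cite{CV86,GPS88}]\label{lem:cv}
Given distinct $O(\log n)$-bit IDs, a rooted forest, or a graph of maximum degree two, can be 3-colored deterministically in $O(\log^* n)$ steps. In each step, a node updates a state of $O(1)$ words after reading the state of its parent, or of its at most two neighbors, respectively.
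\end{lemma}

Each such step takes $O(1)$ lookups, and hence $O(1)$ \mpc rounds.

\subsection{Coloring, MIS and Matching}

A \emph{3-coloring} assigns a color from $\{1,2,3\}$ to each node so that adjacent nodes differ. A \emph{maximal independent set} (MIS) is a set of pairwise non-adjacent nodes that contains a neighbor of every node outside it. A \emph{maximal matching} is a set of pairwise disjoint edges that covers at least one endpoint of every edge.

\section{Our Contributions and Roadmap}

We give a new proof of the following result.

\vspace{1mm}
\fcolorbox{black}{black!2}{\begin{minipage}{0.97\textwidth}
\textbf{Coloring.} On forests of arbitrary degree, 3-coloring, MIS and maximal matching can be solved deterministically in $O(\log\log n)$ rounds of low-space \mpc with $O(n)$ words of global memory. (Theorems \ref{thm:main}, \ref{thm:mis}, \ref{thm:mm})
\end{minipage}}
\vspace{1mm}

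This statement contains the main theorem of \cite{LU21} and was first proved in \cite{GLM23}. Our proof bypasses the decompositions of those papers, and does not produce them. It also needs no local simulation on gathered neighborhoods and no distinction between small and large subtrees.

Section~\ref{sec:small} handles a forest that is smaller than the global memory by a polylogarithmic factor. We first store a sparse family of paths, such that every short path is made of at most three of them. With this family we approximate the weight of each side of each edge. When edges point to their heavier side, no three edges leave a connected set of at most three nodes (Lemma~\ref{lem:good}), and this property alone gives a 3-coloring in $O(\log^* n)$ rounds. Section~\ref{sec:general} reduces an arbitrary forest to a small one by $O(\log\log n)$ plain peeling steps.

Several ingredients are borrowed. Exponentiating in all directions except the most expensive one, charging the cost to descendants in an imaginary rooting, and measuring progress by hop distance are ideas of \cite{BLM23}, developed further in \cite{GLM23}. We apply them to a single global family of paths, closed under subpaths and reversal, which makes their analysis two short lemmas. Our weight is a one-sided form of \emph{decay centrality}, which goes back to Jackson and Wolinsky \cite{JW96}. The color shift in Section~\ref{sec:coloring} is from \cite{GPS88}. The peeling is that of Barenboim and Elkin \cite{BE10}; its use to free memory, and the reductions to MIS and matching, follow \cite{LU21,GLM23}. To our knowledge, the use of decay weights in place of a decomposition is new.

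\section{Small-Forest Algorithm}\label{sec:small}

Throughout this section, $F$ is a forest with $h\le n/\log^6 n$ nodes. Memory bounds and ID lengths still refer to $n$. We fix
\[
\lambda=4/5 \quad\text{and}\quad D=\lceil\log_{5/4}n\rceil, \qquad\text{so that}\qquad 2\lambda^3\ge 1 \quad\text{and}\quad n\lambda^D\le 1 .
\]
The algorithm has a shortcut stage, an orientation stage and a coloring stage.

\begin{theorem}\label{thm:small}
For a forest with at most $n/\log^6 n$ nodes, a 3-coloring and an orientation with outdegree at most two can be computed deterministically in $O(\log\log n)$ rounds of low-space \mpc with $O(n)$ words of global memory.
\end{theorem}

\begin{proof}
Run the stages of Sections \ref{sec:shortcut}, \ref{sec:orientation} and \ref{sec:coloring}. As shown there, they take $O(\log\log n)$, $O(1)$ and $O(\log^* n)$ rounds, respectively, and $O(n)$ words each.
\end{proof}

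\subsection{Shortcut Stage}\label{sec:shortcut}

We grow a set $P$ of paths of $F$, each stored as its list of nodes. A \emph{candidate} is a pair $(\alpha,\beta)$ of members of $P$ such that $\alpha\beta$ is a path. It \emph{starts with} the first arc of $\alpha$.

\begin{enumerate}
\item Let $P$ be the set of all arcs.
\item Repeat for $\lceil\log_{4/3}D\rceil$ phases:
\begin{enumerate}
\item For each arc $e$, compute the number $c(e)$ of candidates that start with $e$.
\item Each non-isolated node \emph{blocks} one of the arcs that start at it, namely one with the largest $c(e)$.
\item List the candidates $(\alpha,\beta)$ that start with an unblocked arc. For each of them, add to $P$ all subpaths of $\alpha\beta$ of length at most $D$, and their reverses.
\end{enumerate}
\end{enumerate}

At all times, $P$ consists of paths of length at most $D$ and is closed under subpaths and reversal. For a path $\pi$, let $\hop(\pi)$ be the least number of members of $P$ whose concatenation is $\pi$.

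\begin{lemma}\label{lem:hops}
After the last phase, every path $\pi$ with $|\pi|\le D$ has $\hop(\pi)\le3$.
\end{lemma}

\begin{proof}
Suppose that at the start of a phase, $\pi$ is split into $k$ pieces from $P$. Take four consecutive pieces $\alpha_1,\alpha_2,\alpha_3,\alpha_4$, and let $v$ be the node where $\alpha_2$ meets $\alpha_3$. The candidates $(\bar\alpha_2,\bar\alpha_1)$ and $(\alpha_3,\alpha_4)$ start with different arcs at $v$, and $v$ blocks only one arc. Hence $\alpha_1\alpha_2$ or $\alpha_3\alpha_4$ is in $P$ after the phase.

Applying this to $\lfloor k/4\rfloor$ disjoint groups of four leaves $k'=k-\lfloor k/4\rfloor$ pieces, and $k'-3\le\frac34(k-3)$. Initially $k\le D$, so in the end $k-3\le (D-3)/D<1$.
\end{proof}

\begin{lemma}\label{lem:few}
Each phase lists at most $hD^2$ candidates.
\end{lemma}

\begin{proof}
Root each tree of $F$ arbitrarily, for the analysis only. Every node blocks an arc with the largest count, so the list would be at least as long if every node instead blocked just the arc to its parent, if it has one. Each listed path $\alpha\beta$ would then start downwards, and therefore run downwards all the way. Such a candidate is determined by its last node, $|\alpha|$ and $|\beta|$, which leaves at most $hD^2$ possibilities.
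\end{proof}

\paragraph*{Runtime and memory.}
In each phase, sort $P$ by first node, then second node, then last node, and discard duplicates. Let $\alpha\in P$ end with the arc $(x,y)$. Its \emph{partners}, the paths $\beta$ for which $(\alpha,\beta)$ is a candidate, are the members of $P$ that start at $y$ but not with $(y,x)$. In the sorted order they form an interval minus a subinterval, and $\alpha$ learns the ends of both by aggregation and lookup. So $\alpha$ knows the number and the positions of its partners without listing them. Steps 2(a) and 2(b) are now aggregations. In Step 2(c), each $\alpha$ whose first arc is unblocked makes one copy of itself per partner, and the $j$th copy looks up the $j$th partner. Copying again produces the subpaths.

A phase thus takes $O(1)$ rounds, and the stage takes $O(\log D)=O(\log\log n)$ rounds. A listed candidate gives $O(D^2)$ paths of $O(D)$ words. By Lemma~\ref{lem:few}, all phases together use $O(hD^5\log D)=O(n)$ words.

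\subsection{Orientation Stage}\label{sec:orientation}

From now on $P$ is fixed. In an oriented forest, an edge \emph{leaves} a node set if its tail is in the set and its head is not. We aim for the following property.

\begin{definition}[Good orientation]
An orientation of a forest is \emph{good} if at most two edges leave any connected set of at most three nodes. In particular, every outdegree is at most two.
\end{definition}

For an arc $e$ and an integer $k\ge0$, define the \emph{weight} $w(e)$ and its approximation $w_k(e)$ by
\[
w(e)=\sum_{\pi\text{ starts with }e}\lambda^{|\pi|},
\qquad
w_k(e)=\sum_{\substack{\pi\text{ starts with }e\\ \hop(\pi)\le k}}\lambda^{|\pi|},
\]
where $\pi$ ranges over the paths of $F$. Note that $w_0=0$. Fewer than $n$ paths start with $e$, and by Lemma~\ref{lem:hops} those missing from $w_3(e)$ are longer than $D$. Therefore
\begin{equation}\label{eq:error}
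0\le w(e)-w_3(e)<n\lambda^{D+1}\le\lambda .
\end{equation}
The stage has two steps.
\begin{enumerate}
\item Compute $w_1$, $w_2$ and $w_3$ for all arcs, using Lemma~\ref{lem:rec} below.
\item Orient each edge $\{u,v\}$ from $u$ to $v$ if $w_3(u,v)>w_3(v,u)$. Break ties by ID.
\end{enumerate}

\begin{lemma}\label{lem:good}
The resulting orientation is good.
\end{lemma}

\begin{proof}
Suppose that three edges leave a connected set $S$ with $|S|\le3$. Regard them as arcs $e_1,e_2,e_3$ pointing out of $S$, where $e_1$ has the least weight $w$. Any path that starts with $e_2$ or $e_3$ can be extended backwards through $S$, by at most three edges, to a path that starts with $\bar e_1$. These extensions are distinct from each other and from the one-edge path $\bar e_1$. Hence
\[
w(\bar e_1)\;\ge\;\lambda+\lambda^3\bigl(w(e_2)+w(e_3)\bigr)\;\ge\;\lambda+2\lambda^3w(e_1)\;\ge\;\lambda+w(e_1).
\]
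By \eqref{eq:error}, $w_3(\bar e_1)>w(\bar e_1)-\lambda\ge w(e_1)\ge w_3(e_1)$. So this edge was oriented into $S$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:rec}
For $\alpha\in P$, let $X(\alpha)$ be the set of arcs $f$ such that $\alpha f$ is a path and $\alpha f\notin P$. For every arc $e$ and every $k\ge1$,
\[
w_k(e)=\sum_{\substack{\alpha\in P\\ \alpha\text{ starts with }e}}\lambda^{|\alpha|}\Bigl(1+\sum_{f\in X(\alpha)}w_{k-1}(f)\Bigr).
\]
\end{lemma}

\begin{proof}
Group the paths that start with $e$ by their longest prefix $\alpha$ in $P$. As $P$ is closed under subpaths, the group of $\alpha$ consists of $\alpha$ itself and of the paths $\alpha\rho$, where $\rho$ is any path that starts with an arc of $X(\alpha)$. It remains to check that $\hop(\alpha\rho)=1+\hop(\rho)$ for such $\rho$. The inequality $\le$ is clear. Conversely, in any splitting of $\alpha\rho$ into members of $P$, the first piece lies within $\alpha$. The other pieces therefore cover $\rho$, and their parts inside $\rho$ are again in $P$.
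\end{proof}

\paragraph*{Runtime and memory.}
The sets $X(\alpha)$ may be large, but we never list them. If $\alpha$ ends with the arc $(x,y)$, then
\[
\sum_{f\in X(\alpha)}w_{k-1}(f)\;=\sum_{f\text{ starts at }y}w_{k-1}(f)\;-\;w_{k-1}(y,x)\;-\sum_{f:\ \alpha f\in P}w_{k-1}(f).
\]
The first sum on the right is aggregated once per node $y$. For the last sum, each member $\alpha f$ of $P$ of length at least two looks up the value of its last arc $f$, and these values are aggregated with the first and last node of $\alpha$ as the key. Each $\alpha$ then looks up its three terms, and an aggregation by first arc gives $w_k$. All numbers are multiples of $5^{-3D}$ between $0$ and $n$, so they are stored exactly in $O(1)$ words. The stage takes $O(1)$ rounds and $O(h+D|P|)=O(n)$ words.

\subsection{Coloring Stage}\label{sec:coloring}

Suppose that $F$ has a good orientation. Call a node of outdegree two a \emph{fork}. The \emph{parent} of a node of outdegree one is its out-neighbor, and all other nodes, forks included, are \emph{roots}. This defines a rooted forest $R$, which contains all edges of $F$ except the outgoing edges of forks.

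\begin{enumerate}
\item Compute a 3-coloring of $R$ by Lemma~\ref{lem:cv}.
\item Simultaneously, each non-root takes the color of its parent, and each root switches to a color other than its current one.
\item Each fork picks a color that differs from the colors of its two out-neighbors.
\item Each child of a fork picks a color that differs from the colors of its parent and its children.
\end{enumerate}

Steps 2--4 take $O(1)$ lookups and aggregations, so the stage needs $O(\log^* n)$ rounds and $O(n)$ words.

\begin{lemma}\label{lem:color}
Steps 3 and 4 can be carried out with the colors $\{1,2,3\}$, and the result is a 3-coloring of $F$.
\end{lemma}

\begin{proof}
After Step 2, $R$ is still properly colored, and siblings have equal colors. In Step 3, a fork has two colors to avoid. Let $u$ be a child of a fork. Then neither $u$ nor any child of $u$ is a root, so the children of $u$ are neither forks nor children of forks. They keep their common color, and $u$ also has at most two colors to avoid.

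Now consider an edge oriented from $v$ to $u$.

\emph{Case 1: $v$ is a fork.} If $u$ were a fork, then $2+2-1=3$ edges would leave $\{v,u\}$. If $u$ were the child of a fork $x$, then $2+1+2-2=3$ edges would leave $\{v,u,x\}$. Both are impossible in a good orientation. So $u$ keeps its color from Step 2, and $v$ avoids it in Step 3.

\emph{Case 2: $v$ is not a fork.} Then $u$ is the parent of $v$. If $u$ is a fork, then $v$ avoids its final color in Step 4. Otherwise $v$ keeps its color from Step 2, and $u$ either does the same or avoids the color of $v$ in Step 4.
\end{proof}

\section{General Algorithm}\label{sec:general}

We now drop the restriction on the number of nodes.

\begin{theorem}\label{thm:main}
For any $n$-node forest $G$, a 3-coloring and an orientation with outdegree at most two can be computed deterministically in $O(\log\log n)$ rounds of low-space \mpc with $O(n)$ words of global memory.
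\end{theorem}

\subsection{Peeling Stage}

Let $L=\lceil\log_{3/2}(\log^6 n)\rceil=O(\log\log n)$.

\begin{enumerate}
\item For $i=1,\dots,L$, remove the set $V_i$ of all nodes whose current degree is at most two.
\item Color and orient the remaining forest $F$ by Theorem~\ref{thm:small}.
\item Compute an auxiliary 3-coloring of each induced subgraph $G[V_i]$ by Lemma~\ref{lem:cv}, for all $i$ in parallel.
\item For $i=L,\dots,1$, and within each $i$ for $j=1,2,3$: every node of $V_i$ with auxiliary color $j$ takes as its final color the smallest one that is not yet the final color of a neighbor.
\item Orient each edge outside $F$ away from the endpoint that was removed first. Break ties by ID.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A forest has average degree below two, so at most two thirds of its nodes have degree three or more. Hence $F$ has at most $(2/3)^Ln\le n/\log^6n$ nodes, as Step 2 requires.

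A node of $V_i$ has at most two neighbors in $V_i\cup\dots\cup V_L\cup V(F)$. It follows that $G[V_i]$ has maximum degree at most two, that a color in $\{1,2,3\}$ is always free in Step 4, and that removed nodes get outdegree at most two in Step 5. Nodes of $F$ gain no outgoing edges in Step 5. Nodes that choose simultaneously in Step 4 are non-adjacent, so the final coloring is proper.

Each iteration of Steps 1 and 4, as well as Step 5, takes $O(1)$ lookups and aggregations on the lists of nodes and arcs. In total we use $O(L+\log\log n+\log^* n)=O(\log\log n)$ rounds and $O(n)$ words.
\end{proof}

\subsection{MIS and Maximal Matching}

After Theorem~\ref{thm:main}, each of the two remaining problems needs only $O(1)$ lookups and aggregations on the lists of nodes and arcs.

\begin{theorem}\label{thm:mis}
An MIS of an $n$-node forest can be computed deterministically in $O(\log\log n)$ rounds of low-space \mpc with $O(n)$ words of global memory.
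\end{theorem}

\begin{proof}
Compute a 3-coloring. For $i=1,2,3$, select every node of color $i$ that has no selected neighbor. Nodes selected simultaneously are non-adjacent, and a node is passed over only if it has a selected neighbor.
\end{proof}

\begin{theorem}\label{thm:mm}
A maximal matching of an $n$-node forest can be computed deterministically in $O(\log\log n)$ rounds of low-space \mpc with $O(n)$ words of global memory.
\end{theorem}

\begin{proof}
Compute the coloring and the orientation of Theorem~\ref{thm:main}, and let each node number its outgoing edges. Process the six pairs $(i,j)\in\{1,2,3\}\times\{1,2\}$ in turn. Every unmatched node of color $i$ proposes along its $j$th outgoing edge, if this edge exists and its head is unmatched. Every node that receives proposals is matched to the proposer with the largest ID. Proposers have color $i$ and receivers do not, so the new matching edges are disjoint. Each edge of the forest belongs to one of the six pairs, and once that pair is processed, the edge has a matched endpoint.
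\end{proof}

\end{document}
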